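# Direct versus indirect estimation in jump regression: the price of a sharp jump

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discontinuous regression function can be estimated indirectly, by locating the discontinuity and smoothing on either side, or directly, with no restriction on the form of the estimate. This paper compares the best performance of the two approaches under a uniform random design. We call an estimator sharp if it stays close to one of the two smooth branches outside a negligible set, as an indirect estimator with sufficiently accurate side fits does. The main result is a finite-sample inequality for a Poisson design with known branches. It holds in every dimension, for every error distribution and for every convex class of edges: dropping the requirement of a sharp jump gains at least a universal fraction of what doubling the sample would gain. We deduce that no sharp estimator of a surface with unknown branches is asymptotically minimax in mean integrated squared error, provided the errors are Gaussian, the edges form a convex class with polynomial entropy, and the branches are smooth enough for the edge to determine the rate. For a curve with one jump of known size and a known error density of bounded variation and finite variance, sharpness asymptotically raises the minimax local error by between 36% and 50%.

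KEY WORDS: Boundary fragment, Change-point, Edge detection, Jump-preserving estimation, Minimax efficiency, Nonparametric regression.

## 1 Introduction

There are two ways of estimating a regression function that has jumps. An *indirect* method first estimates where the jumps are and then applies an ordinary smoother to each resulting region. A *direct* method estimates the function without committing itself to a location. Gijbels, Lambert and Qiu (2004), who proposed a direct method based on three local linear fits, pointed out that no thorough comparison of the two approaches existed, and that it was not even clear on what criterion to base one.

Rates of convergence cannot decide the matter. Any estimate can be replaced by a nearly closest member of the model, which has a sharp jump, and this changes the risk by at most a bounded factor. The comparison therefore concerns the leading constants of two minimax risks. For nonparametric classes of edges under a random design, we know of no formula for either constant.

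This paper compares the two risks without computing them. Let $R_{\rm dir}(t)$ and $R_{\rm ind}(t)$ be the minimax mean integrated squared errors of the two approaches, when the design is Poisson with intensity $t$ and only the edge is unknown. We prove that
$$
R_{\rm ind}(t)-R_{\rm dir}(t)\ \ge\ \frac1{36}\{R_{\rm ind}(t)-R_{\rm ind}(2t)\} \tag{1.1}
$$
for every bounded convex class of edges, every dimension, every error distribution and every $t$. Thus, whenever more data would help the indirect approach, the direct approach is better with the data at hand.

Three further results complete the comparison.

(i) If the risk decreases like $t^{-\alpha}$, then (1.1) forces a relative loss of order $\alpha$ along a sequence of sample sizes. We show that this order cannot be improved for general convex classes.

(ii) For Gaussian errors and convex edge classes with polynomial entropy, a fixed relative loss occurs at all large sample sizes. It persists when the two branches of the surface are unknown but sufficiently smooth. No improvement of the edge detector can remove it.

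(iii) For a curve with one jump, we use a local error criterion of the kind introduced by Gijbels, Lambert and Qiu (2004). The limiting ratio of the two risks lies between $8/(\pi^2-4)=1.36\ldots$ and $3/2$, for every known jump size and every known error density satisfying mild conditions.

In these settings an efficient estimator must blur the jump, on a set whose expected size is comparable with the error of locating it.

Indirect methods include those of Müller (1992) for curves and of Korostelev and Tsybakov (1993) for images. The latter authors determined the minimax rates for boundary fragments. Adaptive, nearly rate-optimal image estimators were given by Donoho (1999) and by Dossal, Le Pennec and Mallat (2011). Arias-Castro and Donoho (2009) and Maleki, Narayan and Baraniuk (2012) showed that particular direct filters miss the optimal rate. For curves, Oudshoorn (1998) showed that finitely many jumps leave the leading term of the global minimax risk unchanged, which is why a local criterion is needed there.

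The closest results on constants concern parametric change-point models, where Bayes estimators improve on maximum likelihood. See Ibragimov and Has'minskii (1981), Dachian and Negri (2011), Novikov and Kordzakhia (2013) and Grønneberg, Hermansen and Hjort (2026), and Enikeeva (2011) for a smooth functional. In our comparison the indirect approach may already use the best location estimator, Bayesian or otherwise.

The benefit of softening a hard decision is familiar from bagging (Bühlmann and Yu, 2002) and from the trade-off between perception and distortion under a given prior (Blau and Michaeli, 2018). A minimax gap does not follow from this principle. For sparse normal means, for example, hard thresholding is asymptotically minimax (Donoho and Johnstone, 1994). Our proof shows that convexity and a polynomial rate exclude such behaviour for edges.

Section 2 introduces the model and the error criteria. Section 3 treats general edges and Section 4 treats curves. Examples and limitations are discussed in Section 5. All proofs are in the Appendix.

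## 2 Model and error criteria

### 2.1 Model and preliminary results

We observe
$$
Y_i=f(X_i,Z_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}
$$
where the $(X_i,Z_i)$ are independent and uniform on $[0,1]^q\times[0,1]$. The errors are iid and independent of the design. The regression function is
$$
f(x,z)=m(x,z)+d(x)\chi_g(x,z),\qquad \chi_g(x,z)=I[z<g(x)]. \tag{2.2}
$$
We call $g$ the *edge*, $d>0$ the jump size, and $m$ and $m+d$ the *branches*. When $q=0$ the variable $x$ is absent and $f$ is a curve with one jump. Throughout, $\|\cdot\|$ is the $L_2$ norm.

It is useful to isolate the part of the problem caused by the edge. In the *reduced experiment*, $m=0$, the function $d$ is known and bounded, and the error distribution is known and arbitrary. The design is a Poisson process of intensity $t$ on $[0,1]^q\times\mathbb R$. For a uniformly bounded class $G$ of measurable edges, put
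$$
\begin{aligned}
R_{\rm dir}(G,t)&=\inf_{\widehat\chi}\ \sup_{g\in G}E\iint d^2(\widehat\chi-\chi_g)^2\,dz\,dx,\\
R_{\rm ind}(G,t)&=\inf_{\widehat g}\ \sup_{g\in G}E\int d^2\,|\widehat g-g|\,dx .
\end{aligned} \tag{2.3}
$$
The first infimum is over all estimators. The second integral is the integrated squared error of $d\chi_{\widehat g}$, so both lines use the same loss. For a class that is not uniformly bounded, each risk is defined as the supremum over uniformly bounded subclasses.

Given a prior $\Pi$ on $G$, write
$$
\bar\chi(x,z)=P\{z<g(x)\mid\text{data}\},\qquad p=\min(\bar\chi,1-\bar\chi).
$$

**Proposition 2.1** *(i) With suprema over finitely supported priors on a uniformly bounded class $G$,*
$$
R_{\rm dir}(G,t)=\sup_\Pi E\iint d^2(p-p^2),\qquad R_{\rm ind}(G,t)=\sup_\Pi E\iint d^2p. \tag{2.4}
$$
*In particular, $R_{\rm dir}\le R_{\rm ind}\le2R_{\rm dir}$. The value of $R_{\rm ind}$ is unchanged if $\chi_{\widehat g}$ may be replaced by the indicator of an arbitrary estimated set.*

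*(ii) Both risks satisfy $R(cG+g_0,t/c)=cR(G,t)$ for $c>0$ and bounded measurable $g_0$. If $G$ is convex, then $tR(G,t)$ is nondecreasing in $t$.*

Convexity always refers to the class $G$, and not to the shape of its members.

### 2.2 Error criteria for comparison

For surfaces we use ${\rm MISE}=E\|\widehat f-f\|^2$. For a curve with a jump at $s$ we use
$$
{\rm MISE}_s=E\int_{s-w_n}^{s+w_n}(\widehat f-f)^2\,dz,\qquad w_n=n^{-\kappa},\quad \tfrac13<\kappa<1. \tag{2.5}
$$

When the branches are unknown, the indirect approach needs a definition, since an unrestricted side smoother could imitate any estimator. For $\eta>0$, define the *blur set*
$$
\mathcal B_\eta=\{(x,z):\ |\widehat f-m|>\eta\ \text{ and }\ |\widehat f-m-d|>\eta\}.
$$
In a problem with minimax rate $n^{-\alpha}$, a sequence of estimators is called *sharp* if
$$
\sup_f E\,{\rm Leb}(\mathcal B_\eta)=o(n^{-\alpha})\quad\text{for every }\eta>0. \tag{2.6}
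$$
For curves we take $\alpha=1$ and intersect $\mathcal B_\eta$ with the window in (2.5).

An indirect method fits $m+d$ on an estimated region and $m$ on its complement. It is sharp if, for each $\eta$, both fits are uniformly within $\eta$ of their targets outside an event of probability $o(n^{-\alpha})$. By Markov's inequality it is also sharp if both fits have mean integrated squared error $o(n^{-\alpha})$ for their targets. No condition is placed on the way the region is estimated.

## 3 Comparison for general edges

Our main result concerns the reduced experiment.

**Theorem 3.1** *Let $G$ be a convex class of bounded measurable functions on $[0,1]^q$, where $q\ge0$. For every error distribution, every $t>0$ and every integer $k\ge2$,*
$$
R_{\rm dir}(G,t)\le\Big(1-\frac1{9k^2}\Big)R_{\rm ind}(G,t)+\frac1{9k^2}R_{\rm ind}(G,kt). \tag{3.1}
$$
*If $G$ is a linear space, then also $R_{\rm ind}(G,t)\ge1.1\,R_{\rm dir}(G,t)$.*

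The case $k=2$ is (1.1). To see the idea, note from (2.4) that the two risks can be close only if most of the Bayes risk comes from points where $p$ is small. At such points the Bayes rule is confident and is occasionally wrong.

Rare errors caused by the noise are exposed by comparing estimates from two halves of the sample. Rare errors caused by an unusual edge are common to both halves. To control these, we shear each half by a sum of $2k-1$ edges simulated from the prior. The true edge then becomes one of $2k$ exchangeable summands and accounts for at most a fraction $1/(2k)$ of the variance of an error indicator. Convexity keeps the sheared problem inside a dilated copy of $G$.

The shearing is related to the cycle spinning of Coifman and Donoho (1995). The variance bound comes from the projection of Hoeffding (1948).

The next theorem shows that (3.1) gives the correct order of the smallest possible relative loss. Put
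$$
\Gamma(G)=\limsup_{t\to\infty}\Big\{1-\frac{R_{\rm dir}(G,t)}{R_{\rm ind}(G,t)}\Big\}.
$$

**Theorem 3.2** *(i) If $G$ is convex and $0<R_{\rm ind}(G,t)=O(t^{-\alpha})$ for some $0<\alpha\le1$, then $\Gamma(G)\ge\alpha/72$.*

*(ii) Let $q=1$ and $d\equiv1$. There is a constant $C$, depending only on the error distribution, such that for each $0<\alpha\le1/2$ some uniformly bounded convex class satisfies $R_{\rm ind}(G,t)\asymp t^{-\alpha}$ and $\Gamma(G)\le C\alpha$.*

We now return to model (2.1), with $q\ge1$ and with $m$, $d$ and $g$ all unknown. We assume the following.

**(C1)** The errors are $N(0,\sigma^2)$, with $\sigma>0$ fixed.

**(C2)** The edge ranges over a convex class $G$ of functions with values in $[1/4,3/4]$. For some $0<\alpha<1$, the logarithm of its $L_1$ covering number at radius $\eta$ is of exact order $\eta^{-(1-\alpha)/\alpha}$ as $\eta\to0$.

**(C3)** The functions $m$ and $d$ range over all functions with $\beta$-Hölder norm at most $L$, subject to $d\ge d_0$. Here $0<d_0<L$ and $2\beta/(2\beta+q+1)>\alpha$.

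The last inequality says that the edge determines the rate. Let $\mathcal F$ be the resulting class of functions (2.2), and let $\mathcal R_n$ be the minimax MISE over $\mathcal F$ among all estimators.

**Theorem 3.3** *Under (C1)–(C3), $\mathcal R_n\asymp n^{-\alpha}$. Moreover, there is a constant $c>0$, depending only on $\mathcal F$ and $\sigma$, such that*
$$
\liminf_{n\to\infty}\ \frac{\sup_{f\in\mathcal F}E\|\widehat f_n-f\|^2}{\mathcal R_n}\ \ge\ 1+c
$$
*for every sharp sequence $\widehat f_n$, and also for every sequence of estimators with values in $\mathcal F$.*

## 4 Comparison for curves

For curves the size of the loss can be determined within narrow limits. Let $q=0$, and let $\psi_0$ and $\psi_1$ be densities of $\varepsilon$ and $d+\varepsilon$ with respect to a common measure. For $0<{\rm Re}\,v<1$ and real $\omega$, define
$$
H(v)=1-\int_{\{\psi_0\psi_1>0\}}\psi_1^v\psi_0^{1-v},\qquad h(\omega)={\rm Re}\,\frac1{H(1/2+i\omega)} .
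$$
The two distributions differ, so Hölder's inequality gives $|1-H(v)|\le1-H({\rm Re}\,v)<1$. Hence $h$ is positive and bounded. Put
$$
c_{\rm dir}=\frac\pi2\int_{\mathbb R}\frac{(1/4+\omega^2)\,h(\omega)}{\cosh^2\pi\omega}\,d\omega,\qquad
c_{\rm ind}=\frac12\int_{\mathbb R}\frac{h(\omega)}{\cosh\pi\omega}\,d\omega. \tag{4.1}
$$

**Theorem 4.1** *(i) For every error distribution and every $d>0$,*
$$
\frac8{\pi^2-4}\ \le\ \frac{c_{\rm ind}}{c_{\rm dir}}\ \le\ \frac32. \tag{4.2}
$$

*(ii) Let $f(z)=m(z)+dI[z<s]$, where $d>0$ is known, $s\in[1/4,3/4]$ is unknown, and $m$ is unknown, $L$-Lipschitz and bounded by $L$. Suppose that the errors have mean zero, finite variance and a known density of bounded variation. Then*
$$
\lim_{n\to\infty}n\inf_{\widehat f}\sup_f{\rm MISE}_s=d^2c_{\rm dir}.
$$
*Every sharp sequence satisfies $\liminf_n n\sup_f{\rm MISE}_s\ge d^2c_{\rm ind}$, and some sharp sequence attains this value.*

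## 5 Examples and discussion

### 5.1 Curves

For Gaussian errors,
$$
H(1/2+i\omega)=1-\exp\{-d^2(1/4+\omega^2)/(2\sigma^2)\}.
$$
Dominated convergence in (4.1) gives, as $d\to0$,
$$
d^2c_{\rm dir}\to2\sigma^2,\qquad d^2c_{\rm ind}\to4\sigma^2\ln2 .
$$
The ratio tends to $2\ln2=1.386\ldots$, so the lower bound in (4.2) is within 2% of the best possible universal bound.

If $\psi_0$ and $\psi_1$ have disjoint supports, then $h\equiv1$, $c_{\rm dir}=1/3$ and $c_{\rm ind}=1/2$. The upper bound in (4.2) is therefore attained.

### 5.2 Surfaces

Condition (C2) holds for the standard classes of boundary fragments.

- Hölder edges of any order $\gamma>0$ have $\alpha=\gamma/(\gamma+q)$ (Kolmogorov and Tikhomirov, 1959; Clements, 1963).
- Convex edges have $\alpha=2/(2+q)$ (Guntuboyina and Sen, 2013).
- Nondecreasing edges with $q=1$ have $\alpha=1/2$.

Theorem 3.3 applies to each of these under (C1) and (C3). Polynomial edges of a given degree, and spline edges with given knots, form linear spaces. For them the indirect risk in the reduced experiment is at least 10% above the direct risk, whatever the number of parameters.

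### 5.3 Limitations

The numerical constants in Section 3 are small and are not claimed to be optimal. We do not determine the exact ratio for Hölder edges. The better estimator for surfaces is obtained from a minimax argument, which does not supply a practical algorithm. Finally, the proofs use the randomness of the design and do not cover a regular grid.

## Appendix

We first prove Proposition 2.1, then three lemmas, and then the theorems.

**Proof of Proposition 2.1.** Suppose that $|g|\le b$ on $G$. Observations with $|z|>b$ carry no information, and $\chi_g$ is known there. The laws of the remaining data are dominated by a probability measure $Q$, obtained by drawing each response from the equal mixture of its two possible laws.

The estimators with values in $[0,1]$ form a convex, weakly compact subset of $L_2(Q\otimes{\rm Leb})$. For $j=1,2$, the risk $E_g\iint d^2|\widehat\chi-\chi_g|^j$ is convex and norm-continuous on this set, and hence weakly lower semicontinuous. By convexity, randomization brings no advantage.

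The theorem of Fan (1953) allows the minimum and supremum to be interchanged for a function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in the other variable. Thus each minimax risk is attained and equals the supremum of the Bayes risks over finitely supported priors. The pointwise posterior risks are $d^2p$ for $j=1$ and $d^2p(1-p)$ for $j=2$.

The problem with $j=1$ has value $R_{\rm ind}$. Indeed, it allows the choice $\widehat\chi=\chi_{\widehat g}$. Conversely, $\widehat g=-b+\int_{-b}^b\widehat\chi\,dz$ satisfies $|\widehat g-g|\le\int|\widehat\chi-\chi_g|\,dz$. This applies in particular to indicators of sets, and proves (i).

The map $(x,z)\mapsto(x,cz+g_0(x))$ changes the intensity to $t/c$ and the edge to $cg+g_0$, and multiplies both losses by $c$. This gives the identity in (ii). If $G$ is convex, $g_1\in G$ and $0<c<1$, then $cG+(1-c)g_1\subset G$. Hence $R(G,t/c)\ge cR(G,t)$. □

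For $C>0$, let
$$
\phi_C(y)=\begin{cases}y-Cy^2,&0\le y\le1/(2C),\\ 1/(4C),&y>1/(2C).\end{cases}
$$
This function is concave, nondecreasing and 1-Lipschitz, and it majorizes $y-Cy^2$.

**Lemma A.1** *Let $r\ge4$, $0\le S\le1$ and $V\ge0$. Put $B=S^2+V$, and suppose that $W=S(1-S)-rV\ge0$. Then*
$$
\phi_{2r^2}(B)+\frac W{2r^2}+16V^2\le\frac Sr .
$$

**Proof.** We use the identity
$$
B=\frac Sr-\frac Wr+\Big(1-\frac1r\Big)S^2. \tag{A.1}
$$

Suppose first that $B\le1/(4r^2)$. Then $S\le1/(2r)$. Since $S\le W+rB$,
$$
S^2-r^2B^2\le2S(S-rB)\le W/r .
$$
Substitution in (A.1) gives $B\le S/r-W/r^2+r^2B^2$. Therefore
$$
\phi_{2r^2}(B)\le S/r-W/r^2-r^2B^2,
$$
and the claim follows from $16V^2\le r^2B^2$.

Suppose next that $B>1/(4r^2)$, and put $y=rS$. By (A.1), $y+y^2>1/4$, so $y>1/5$. We have $W\le S\le y/4$, $rV\le S(1-S)$ and $S(1-S)^2\le4/27$. After multiplying the claim by $r^2$, it is therefore enough to show that
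$$
\frac18+\frac y8+\min\Big(y^2,\frac{16y}{27}\Big)\le y .
$$
On $[1/5,1/2]$ this holds because the convex function $y^2-7y/8+1/8$ is negative at both endpoints. For $y\ge1/2$ it holds because $1/4+1/8+16/27<1$. □

The next lemma combines two known devices. One is the probability integral transform, whose consequence for the Brownian change-point likelihood appears in Novikov and Kordzakhia (2013). The other is the moment recursion for exponential functionals of Carmona, Petit and Yor (1997). We derive both in the form needed.

**Lemma A.2** *For $q=0$ and every error distribution,*
$$
R_{\rm dir}(\mathbb R,t)=d^2c_{\rm dir}/t,\qquad R_{\rm ind}(\mathbb R,t)=d^2c_{\rm ind}/t .
$$

**Proof.** By Proposition 2.1(ii) we may take $t=1$. Let the true jump be at $0$, and let $\Lambda(\theta)$ be the likelihood ratio of location $\theta$ to location $0$. Put
$$
A_+(T)=\int_0^T\Lambda,\qquad A_-(T)=\int_{-T}^0\Lambda,\qquad A_\pm=A_\pm(\infty).
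$$
The variables $A_+$ and $A_-$ are independent, and
$$
A_+=\sum_{j\ge0}\tau_jL_1\cdots L_j. \tag{A.2}
$$
Here all factors are independent, the $\tau_j$ are standard exponential, and the $L_j$ are copies of $\psi_1/\psi_0$ under $\psi_0$. Thus $EL_j^v=1-H(v)$. The variable $A_-$ has the same representation with the two densities interchanged. Subadditivity of $y^v$ for $0<v<1$, and the bound $A_+\ge\tau_0$ and its analogue for $A_-$, show that $EA_\pm^v<\infty$ for $-1<v<1$.

*Step 1: the risks.* Define
$$
K_{\rm dir}(a,b)=\frac{ab}{a+b},\qquad K_{\rm ind}(a,b)=\min(a,b).
$$
Take the uniform prior on $[-T,T]$ and fix $z$ in this interval. The set where the likelihood is positive is an interval. Hence $p(z)=0$ whenever the likelihood vanishes at $z$.

On the remaining data, change measure to the law with its jump at $z$, and translate $z$ to $0$. The marginal density becomes $\{A_+(T-z)+A_-(T+z)\}/(2T)$, and $\bar\chi(z)$ is the share of the first summand in this sum. For either loss the Bayes risk is therefore
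$$
b_T=\frac{d^2}{2T}\int_{-T}^TEK\{A_+(T-z),A_-(T+z)\}\,dz .
$$
Since $K$ is nondecreasing in both arguments, $b_T\to d^2EK(A_+,A_-)$.

Now let $\Pi$ be any prior on an interval $[-a,a]$. Its convolution with the uniform law on $[-T,T]$ has at least the Bayes risk of $\Pi$, as one sees by revealing the uniform shift. The convolution has density at most $1/(2T)$ and is supported on $[-T-a,T+a]$. Its Bayes risk is thus at most $(1+a/T)b_{T+a}$. Letting $T\to\infty$ and using Proposition 2.1, we obtain
$$
R(\mathbb R,1)=d^2EK(A_+,A_-). \tag{A.3}
$$

*Step 2: a Mellin transform.* Under the uniform prior, the posterior distribution function evaluated at the true location is uniform on $(0,1)$. Letting $T\to\infty$ shows that $A_-/(A_++A_-)$ is uniform. Hence, for $0<{\rm Re}\,v<1$,
$$
EA_+^{v-1}\,EA_-^{1-v}=\frac{\pi(1-v)}{\sin\pi v}.
$$
By (A.2), $A_+=\tau_0+L_1A_+'$, with $A'_+$ a copy of $A_+$ independent of $(\tau_0,L_1)$. Integration by parts gives
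$$
E\{(\tau_0+a)^v-v(\tau_0+a)^{v-1}\}=a^v,\qquad a\ge0.
$$
Taking $a=L_1A_+'$ yields $H(v)EA_+^v=vEA_+^{v-1}$. Consequently
$$
E(A_+^vA_-^{1-v})=\frac{\pi v(1-v)}{H(v)\sin\pi v}=\frac{E(\tau_0^v\tau_1^{1-v})}{H(v)}. \tag{A.4}
$$

*Step 3: inversion.* With $v=1/2+i\omega$, two standard Fourier transforms give
$$
K_{\rm dir}(a,b)=\frac12\int\frac{a^vb^{1-v}}{\cosh\pi\omega}\,d\omega,\qquad
K_{\rm ind}(a,b)=\frac1{2\pi}\int\frac{a^vb^{1-v}}{1/4+\omega^2}\,d\omega. \tag{A.5}
$$
Fubini's theorem applies because $E(A_+A_-)^{1/2}<\infty$. On this line, $v(1-v)=1/4+\omega^2$ and $\sin\pi v=\cosh\pi\omega$. Equations (A.3)–(A.5) now give (4.1). □

The third lemma shows that ignorance of the branches does not affect the leading constant. Its last step is a chain-rule argument of the kind used by Yang and Barron (1999) and Montanari (2008). Let $\mathcal R_n^0$ be the supremum, over the pairs $(m,d)$ in (C3), of the minimax MISE in model (2.1) when that pair is known.

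**Lemma A.3** *Under (C1)–(C3), $\mathcal R_n=O(n^{-\alpha})$. For fixed $0<\delta<1/4$ and $b=\lceil\delta n\rceil$,*
$$
\mathcal R_n\le\mathcal R^0_{n-2b}+o(n^{-\alpha}).
$$

**Proof.** A Hölder ball of order $\beta$ in dimension $q+1$ has sup-norm entropy $O(\eta^{-(q+1)/\beta})$ (Kolmogorov and Tikhomirov, 1959). By (C3), there is therefore a net of admissible pairs $(m_j,d_j)$, $j\le N$, with radius $n^{-\beta/(2\beta+q+1)}$ and $\ln N=o(n^{1-\alpha})$. For $f\in\mathcal F$, let $J$ index a nearest pair and put $\tilde f=m_J+d_J\chi_g$. Then
$$
\|\tilde f-f\|^2\le\eta_n:=4n^{-2\beta/(2\beta+q+1)}=o(n^{-\alpha}).
$$

Combining this net with an $L_1$ net of $G$ of radius $n^{-\alpha}$ gives a net of $\mathcal F$ with squared radius $O(n^{-\alpha})$ and log-cardinality $O(n^{1-\alpha})$. By Bernstein's inequality and a union bound, least squares over a uniformly bounded finite net has risk at most a constant times the sum of the squared radius and the log-cardinality divided by $n$. This proves the first assertion.

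The minimax argument of Proposition 2.1 also applies to $\mathcal R_n$. It is thus enough to bound the Bayes risk, uniformly over finitely supported priors on $\mathcal F$.

Divide the sample into parts $D_1,D_2,D_3$ of sizes $b,n-2b,b$. Let $\check f$ be an estimator based on $D_1$ with risk $O(b^{-\alpha})$. Write $U_i=(X_i,Z_i)$, and for large $n$ put $\tau^2=(n^\alpha\eta_n)^{1/2}$ and $a=(1-\tau^2)^{1/2}$. For the observations in $D_2$, define
$$
\Xi_i=\tilde f(U_i)-af(U_i)+\tau\sigma\xi_i,
$$
where the $\xi_i$ are new independent standard normal variables. Regard $\Xi=(J,(\Xi_i))$ as side information.

The variables $aY_i+\Xi_i$ are observations of $\tilde f$ with independent $N(0,\sigma^2)$ errors. Given $D_2$ and $\Xi$, we can therefore estimate $f$ with risk at most
$$
\{(\mathcal R^0_{n-2b})^{1/2}+\eta_n^{1/2}\}^2=\mathcal R^0_{n-2b}+o(n^{-\alpha}). \tag{A.6}
$$

We next bound the mutual information $\mathcal I$ carried by $\Xi$. Mutual information is at most the mean Kullback–Leibler divergence from any reference law. For the $\Xi_i$, use independent normal laws with means $(1-a)\check f(U_i)$ and variance $\tau^2\sigma^2$. Since $1-a\le\tau^2$,
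$$
\mathcal I(f;\Xi\mid D_1,D_2)\le\ln N+\frac{n\{\eta_n+\tau^4O(b^{-\alpha})\}}{\tau^2\sigma^2}=o(n^{1-\alpha}).
$$
Given $(f,D_1,D_2)$, the variables $\Xi$ and $D_3$ are independent. The same bound thus holds for $\mathcal I(D_3;\Xi\mid D_1,D_2)$. By the chain rule, some observation $(U_i,Y_i)$ in $D_3$ satisfies
$$
\mathcal I\{(U_i,Y_i);\Xi\mid D\}=o(n^{-\alpha}), \tag{A.7}
$$
where $D$ consists of all observations preceding it.

The left side of (A.7) is the mean divergence between the laws of $Y_i$ given $(U_i,D,\Xi)$ and given $(U_i,D)$. These laws have uniformly bounded second moments. For densities $\mu$ and $\nu$, the Cauchy–Schwarz inequality gives
$$
\Big\{\int y(\mu-\nu)\Big\}^2\le2\int y^2(\mu+\nu)\int(\sqrt\mu-\sqrt\nu)^2,
$$
and the last integral is at most the divergence. Hence
$$
E\|E(f\mid D,\Xi)-E(f\mid D)\|^2=o(n^{-\alpha}).
$$
By orthogonality, this quantity is the difference between the Bayes risks based on $D$ and on $(D,\Xi)$. The latter risk is bounded by (A.6), and the full sample does at least as well as $D$. □

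**Proof of Theorem 3.1.** The convex hull of a uniformly bounded subclass is uniformly bounded. For (3.1) we may therefore assume that $G$ is uniformly bounded. Fix a finitely supported prior $\Pi$ on $G$ and a number $\eta>0$, and put $r=2k$.

*Step 1: two sheared estimates.* By Proposition 2.1(ii), $R_{\rm ind}(rG,t/2)=rR_{\rm ind}(G,kt)$. Choose an edge estimator $T$ for the class $rG$ at intensity $t/2$ whose maximum risk exceeds this value by at most $\eta$.

Let the true edge $g=g_1$ have law $\Pi$. Split the data by independent fair coins. Given $g$, the halves are independent samples of intensity $t/2$. Independently of everything else, draw $g_2,\dots,g_r$ and $g_2',\dots,g_r'$ from $\Pi$.

Move every design point $(x,z)$ of the first half to $(x,z+\sum_{j=2}^rg_j(x))$, keeping its response. The result is a sample of intensity $t/2$ with edge $\sum_{j=1}^rg_j$. By convexity this edge belongs to $rG$. Apply $T$, subtract $\sum_{j=2}^rg_j$, and call the resulting estimate $T_1$. Construct $T_2$ in the same way from the second half and the $g_j'$. Then
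$$
E\int d^2|T_1-g|\,dx\le rR_{\rm ind}(G,kt)+\eta. \tag{A.8}
$$

Given $g$, the two constructions are independent and identically distributed. In addition, the conditional law of $T_1-g$ given $g_1,\dots,g_r$ depends only on their sum.

*Step 2: projection of the error indicators.* Fix $x$ and $u\ne0$. Let $e$ and $e'$ indicate that $T_1$ and $T_2$, respectively, put the point $(x,g(x)+u)$ on the wrong side of the edge. Define
$$
S=Ee,\qquad P(g)=E(e\mid g),\qquad V={\rm Var}\,P(g),\qquad B=E(ee')=S^2+V .
$$
These quantities depend on $(x,u)$, and
$$
\int S\,du=E|T_1(x)-g(x)|. \tag{A.9}
$$

By the symmetry noted in Step 1, $E(e\mid g_j)=P(g_j)$ for every $j$. The remainder
$$
\zeta=e-S-\sum_{j=1}^r\{P(g_j)-S\}
$$
therefore satisfies $E(\zeta\mid g_j)=0$ for every $j$, and
$$
E\zeta^2=W:=S(1-S)-rV\ge0 .
$$
Define $\zeta'$ in the same way from $e'$, with $g_1'=g$. Then
$$
e-e'=U+\zeta-\zeta',\qquad U=\sum_{j=2}^r\{P(g_j)-P(g_j')\}.
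$$
The variable $U$ is independent of $g$ and the original data. The remainders are conditionally independent and centred given $g$. Hence
$$
EU^2=2(r-1)V,\qquad E(\zeta-\zeta')^2=2W. \tag{A.10}
$$

*Step 3: points outside the two estimates.* Let $\mathcal J$ be the interval between $T_1(x)$ and $T_2(x)$. The function $p$ is computed from the whole original sample. Conditioning also on the coins and the simulated edges does not change the posterior law of $g$. Thus, for almost every $v>0$,
$$
E\,p\{x,\max(T_1,T_2)(x)+v\}\le \Pr\{g(x)>\max(T_1,T_2)(x)+v\}=B(x,-v).
$$
Similarly, $E\,p\{x,\min(T_1,T_2)(x)-v\}\le B(x,v)$. Since $\phi_C$ is concave and nondecreasing, Jensen's inequality gives, for every $C>0$,
$$
E\int_{\mathcal J^c}(p-Cp^2)\,dz\le\int\phi_C(B)\,du. \tag{A.11}
$$

*Step 4: points between the two estimates.* Apart from the endpoints, $g(x)+u$ lies in $\mathcal J$ exactly when $e\ne e'$. In that case $(U+\zeta-\zeta')^2=1$, and so
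$$
1\le2U^2+\lambda,\qquad\text{where }\lambda=\min\{1,2(\zeta-\zeta')^2\}.
$$
Write $p_u=p(x,g(x)+u)$. Since $\lambda p_u-Cp_u^2\le\lambda^2/(4C)\le\lambda/(4C)$, we have in all cases
$$
I[e\ne e']\,(p_u-Cp_u^2)\le2U^2p_u+\frac{(\zeta-\zeta')^2}{2C}.
$$
The variables $U$ and $p_u$ are independent. By (A.10), the expectation of the right side is at most
$$
4rV\,Ep_u+\frac WC\ \le\ \frac{r^2}4Ep_u^2+16V^2+\frac WC .
$$
Integration over $u$ gives
$$
E\int_{\mathcal J}(p-Cp^2)\,dz\le\frac{r^2}4E\int p^2\,dz+\int\Big(16V^2+\frac WC\Big)du. \tag{A.12}
$$

*Step 5: conclusion.* Add (A.11) and (A.12) with $C=2r^2$. Since $2r^2+r^2/4=9k^2$, Lemma A.1 yields
$$
E\int(p-9k^2p^2)\,dz\le\frac1r\int S\,du .
$$
Multiply by $d^2(x)$, integrate over $x$, use (A.8) and (A.9), and let $\eta\to0$. We obtain
$$
E\iint d^2(p-9k^2p^2)\le R_{\rm ind}(G,kt).
$$
Now
$$
p-p^2=\Big(1-\frac1{9k^2}\Big)p+\frac1{9k^2}(p-9k^2p^2).
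$$
Together with (2.4), this proves (3.1).

*Step 6: linear spaces.* Keep $G$ uniformly bounded for the moment, and use (A.11) with $C=4$. On $\mathcal J$ use only $p-4p^2\le1/16$ and $\Pr(e\ne e')\le2S$. Elementary maximization gives $\phi_4(S^2)\le S/(3\sqrt3)$. Since $B\le S^2+S/r$,
$$
E\int(p-4p^2)\,dz\le\Big(\frac1r+\frac1{3\sqrt3}+\frac18\Big)\int S\,du .
$$
Arguing as in Step 5, we get
$$
R_{\rm dir}(G,t)\le\tfrac34R_{\rm ind}(G,t)+\big(\tfrac14+0.159k\big)R_{\rm ind}(G,kt).
$$
This extends to all convex classes by taking suprema. For a linear space, $R_{\rm ind}(G,kt)=R_{\rm ind}(G,t)/k$. Letting $k\to\infty$ gives $R_{\rm dir}\le0.909R_{\rm ind}\le R_{\rm ind}/1.1$. □

**Proof of Theorem 3.2.** (i) The rate assumption implies
$$
\liminf_{t\to\infty}\frac{R_{\rm ind}(G,2t)}{R_{\rm ind}(G,t)}\le2^{-\alpha},
$$
since otherwise iteration would give a slower rate. By (3.1) with $k=2$, $\Gamma(G)\ge(1-2^{-\alpha})/36\ge\alpha/72$.

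(ii) Divide $[0,1]$ into blocks of lengths $l_j=1/\{j(j+1)\}$, $j\ge1$. Divide block $j$ into $k_j=\lceil2^{j(1-\alpha)}\rceil$ equal cells. Let $G$ consist of the functions with values in $[0,1]$ that are constant on each cell and have integral at most $a_j=2^{-j\alpha}$ over block $j$. This class is convex. Put
$$
M(t)=\sum_{2^j\ge t}a_j .
$$
For $t\ge1$ we have $M(t)\asymp t^{-\alpha}$ and $M(t)\ge t^{-\alpha}/(2^\alpha-1)\ge t^{-\alpha}/\alpha$.

For an upper bound, estimate $g$ by zero on the blocks with $2^j\ge t$. Each cell of the other blocks is a problem with one jump and, by Lemma A.2, contributes at most $c_{\rm ind}/t$. Thus
$$
R_{\rm ind}(G,t)\le M(t)+C_1t^{-\alpha}, \tag{A.13}
$$
where $C_1$ does not depend on $\alpha\le1/2$.

For a lower bound, let $t$ be large and set $g=0$ on the blocks with $2^j<t$. In each other block, form $\lfloor k_j/N\rfloor$ groups of $N$ cells, where
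$$
N=\big\lceil\min\{(2^j/t)^{1/3},\,j\}\big\rceil .
$$
Independently in each group, choose one cell uniformly and give it height $Na_j/l_j$. Give all other cells height zero. For large $t$ the heights are at most one, so this defines a prior on $G$.

The rectangle above a group, up to this height, has area $N^2a_j/k_j\le N^22^{-j}$. It contains no design point with probability at least $1-tN^22^{-j}$. On that event $\bar\chi=1/N$ throughout the rectangle. The direct Bayes risk of the block is therefore at least
$$
a_j\Big(1-\frac N{k_j}-\frac1N-tN^22^{-j}\Big)\ \ge\ a_j\Big\{1-\frac j{k_j}-\frac1j-5(t2^{-j})^{1/3}\Big\}.
$$
The blocks with $2^j\ge1000t$ show that both risks are at least a positive multiple of $t^{-\alpha}$. Summing over all blocks with $2^j\ge t$ gives
$$
R_{\rm dir}(G,t)\ge\{1-o(1)\}M(t)-C_2t^{-\alpha},
$$
with an absolute constant $C_2$. Together with (A.13), this gives $\Gamma(G)\le(C_1+C_2)\alpha$. □

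**Proof of Theorem 3.3.** Let $\bar R_{\rm dir}(t)$ and $\bar R_{\rm ind}(t)$ be the suprema of the risks (2.3) over the functions $d$ in (C3).

*Step 1: the unrestricted risk.* The number of Poisson points in the unit cube is within any fixed relative error of its mean, except with exponentially small probability. All losses may be taken bounded. Hence, for fixed small $\delta>0$,
$$
\mathcal R^0_{n-2\lceil\delta n\rceil}\le\bar R_{\rm dir}\{(1-3\delta)n\}+o(n^{-\alpha}),\qquad
\bar R_{\rm dir}\{(1+\delta)n\}\le\mathcal R_n+o(n^{-\alpha}).
$$
Apply Lemma A.3 and the monotonicity in Proposition 2.1(ii), and then let $\delta\to0$. This gives
$$
\mathcal R_n=\bar R_{\rm dir}(n)+o(n^{-\alpha})=O(n^{-\alpha}). \tag{A.14}
$$

The matching lower rate follows by the entropy method of Yang and Barron (1999). In the reduced experiment of intensity $n$, the divergence between two edges is $n\int d^2|g-g'|/(2\sigma^2)$. An $L_1$ net of radius $n^{-\alpha}$ thus bounds the mutual information under every prior by $Cn^{1-\alpha}$. By (C2), if $c_1$ is small enough, $G$ has a $c_1n^{-\alpha}$-separated subset of log-cardinality at least $4Cn^{1-\alpha}$. Fano's inequality gives $\bar R_{\rm ind}(n)\ge c_2n^{-\alpha}$.

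By Proposition 2.1(i), the three risks $\mathcal R_n$, $\bar R_{\rm dir}(n)$ and $\bar R_{\rm ind}(n)$ are now all of exact order $n^{-\alpha}$. We can therefore fix $k\ge2$ such that $\bar R_{\rm ind}(kn)\le\bar R_{\rm ind}(n)/2$ for all large $n$. Taking the supremum over $d$ in (3.1) and using (A.14), we obtain
$$
\mathcal R_n\le\Big\{1-\frac1{18k^2}+o(1)\Big\}\bar R_{\rm ind}(n). \tag{A.15}
$$

*Step 2: sharp estimators.* Restrict the model to $m=0$ and a fixed $d$. Let $0<\eta<d_0/2$ and put $\widehat\chi=I[\widehat f_n>d/2]$. At a point outside $\mathcal B_\eta$ where $\widehat\chi\ne\chi_g$, we have $|\widehat f_n-f|\ge d-\eta$. Therefore
$$
\|\widehat f_n-f\|^2\ge(1-\eta/d_0)^2\iint d^2|\widehat\chi-\chi_g|-L^2\,{\rm Leb}(\mathcal B_\eta). \tag{A.16}
$$
Except with exponentially small probability, $\widehat\chi$ can be computed in the reduced experiment of intensity $(1+\delta)n$. Take expectations and suprema over $g$ and $d$, and use (2.6) and Proposition 2.1. This gives
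$$
\sup_{\mathcal F}E\|\widehat f_n-f\|^2\ge\frac{(1-\eta/d_0)^2}{1+\delta}\,\bar R_{\rm ind}(n)-o(n^{-\alpha}). \tag{A.17}
$$
Since $\eta$ and $\delta$ are arbitrary, (A.15) proves the assertion with $c=1/(18k^2)$.

*Step 3: estimators with values in $\mathcal F$.* Give $m$ and $d$ the sup norm, and let $g$ range over the $L_1$ closure of $G$. This parameter set is compact, and the map $(m,d,g)\mapsto f\in L_2$ is continuous. It is also injective, because on almost every vertical line $f$ has exactly one discontinuity. Its inverse is therefore uniformly continuous.

Again take $m=0$ and fix $d$. Write $\widehat m$ and $\widehat d$ for the components of $\widehat f_n$. There is $c_\eta>0$ such that $\|\widehat f_n-f\|^2>c_\eta$ on the event
$$
\|\widehat m\|_\infty+\|\widehat d-d\|_\infty>\eta .
$$
This event is observable when $d$ is known. Outside it, $\mathcal B_\eta$ is empty and (A.16) applies.

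On the event, replace $\widehat\chi$ by $\chi_{\check g}$, where $\check g$ is the least squares estimator over a fixed, sufficiently fine finite net of $G$. By Bernstein's inequality, $\int d^2|\check g-g|\le c_\eta$ except with exponentially small probability, uniformly in $g$ and $d$. Hence (A.17) holds again. □

**Proof of Theorem 4.1.**

*Part one: the lower bound in (4.2).* Since $|1-H|<1$, the function ${\rm Re}(1/H)$ is positive and harmonic on the strip $0<{\rm Re}\,v<1$. The map
$$
v\mapsto\tanh\{\pi(v-1/2)/(2i)\}
$$
takes this strip conformally onto the unit disc, and takes $1/2+i\omega$ to $\tanh(\pi\omega/2)$.

By Herglotz's theorem, a positive harmonic function on the disc is the Poisson integral of a finite positive measure. Thus there is a finite positive measure $\nu$ on $[-1,1]$ such that
$$
h(\omega)=\int\frac{\nu(db)}{\cosh\pi\omega-b\sinh\pi\omega}.
$$
It follows that
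$$
\frac{h(\omega)+h(-\omega)}2=\frac{u(\omega)}{\cosh\pi\omega},\qquad
u(\omega)=\int\frac{\nu(db)}{1-b^2\tanh^2\pi\omega},
$$
and $u$ is nondecreasing in $|\omega|$.

The function $w(\omega)=\pi(1/4+\omega^2)/\cosh\pi\omega$ is decreasing in $|\omega|$. To check this, put $F(y)=\cosh(\pi\sqrt y)$. The expression $(1+4y)F'(y)-4F(y)$ equals $\pi^2/2-4>0$ at zero and has derivative $(1+4y)F''(y)>0$. Hence $F(y)/(1+4y)$ is increasing.

By (4.1) and Chebyshev's inequality for oppositely ordered functions,
$$
\frac{c_{\rm dir}}{c_{\rm ind}}
=\frac{\int wu\,{\rm sech}^2\pi\omega\,d\omega}{\int u\,{\rm sech}^2\pi\omega\,d\omega}
\le\frac{\int w\,{\rm sech}^2\pi\omega\,d\omega}{\int{\rm sech}^2\pi\omega\,d\omega}
=\frac{\pi^2-4}8 .
$$
The last equality uses
$$
\int{\rm sech}^2\pi\omega\,d\omega=\frac2\pi,\qquad
\int{\rm sech}^3\pi\omega\,d\omega=\frac12,\qquad
\int\omega^2\,{\rm sech}^3\pi\omega\,d\omega=\frac18-\frac1{\pi^2}.
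$$

*Part two: the upper bound in (4.2).* Insert $1/H=\sum_{j\ge0}(1-H)^j$ in (A.4) and apply (A.5). The resulting sums and integrals converge absolutely, since $\int(\psi_0\psi_1)^{1/2}<1$. For both kernels we get
$$
EK(A_+,A_-)=\sum_{j\ge0}\int EK(\tau_0\psi_1^{\otimes j},\tau_1\psi_0^{\otimes j}),
$$
where the term $j=0$ is $EK(\tau_0,\tau_1)$, and $K=0$ if either argument vanishes.

For $a,b>0$, $EK_{\rm ind}(\tau_0a,\tau_1b)=ab/(a+b)$. Interchanging $\tau_0$ and $\tau_1$ and using the convexity of $1/y$ gives
$$
EK_{\rm dir}(\tau_0a,\tau_1b)\ge\frac{2ab}{a+b}\,E\frac{\tau_0\tau_1}{\tau_0+\tau_1}=\frac23\,\frac{ab}{a+b}.
$$
Hence $c_{\rm dir}\ge2c_{\rm ind}/3$.

*Part three: the lower bounds in (ii).* Restrict the model to $m=0$ and $s\in[1/2,1/2+T/n]$. For large $n$, this interval lies inside the window (2.5) for every such $s$. Compare the sample with a Poisson sample of intensity $(1+\delta)n$, use Proposition 2.1(ii), and let $\delta\to0$. This gives
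$$
\liminf_n n\inf_{\widehat f}\sup_f{\rm MISE}_s\ge R_{\rm dir}([0,T],1).
$$
For sharp estimators, apply the argument of (A.16) on the same interval. It gives the lower bound $R_{\rm ind}([0,T],1)$. Now let $T\to\infty$ and use Lemma A.2.

*Part four: attainment in (ii).* The estimators constructed below are bounded, so events of probability $o(1/n)$ can be ignored. Up to such an event, the sample supplies three independent Poisson samples, with intensities $n/\ln n$, $n/\ln n$ and $t=n-3n/\ln n$.

The first sample locates the jump roughly. Divide $[0,1]$ into blocks of length $l\sim(\ln n)^4/n$, and each block into $\lceil(\ln n)^2\rceil$ equal cells. Average the responses in each cell, using zero for an empty cell. Let $M_j$ be the median of these averages in block $j$.

The expected number of points per cell tends to infinity. By Chebyshev's inequality, each average is within $d/10$ of the interval spanned by $f$ on its block, with probability tending to one uniformly. By Hoeffding's inequality, all the medians have this property simultaneously with probability $1-o(1/n)$.

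On that event, $|M_{j-1}-M_{j+1}|\ge0.8d-o(1)$ if block $j$ contains $s$. The difference is at most $0.2d+o(1)$ if none of the three blocks contains $s$. Let $\tilde s$ be the midpoint of a block maximizing the difference. Then $s\in\mathcal J=[\tilde s-2l,\tilde s+2l]$.

Next, average the responses of the second sample over $[\tilde s+2l,\tilde s+2l+n^{-1/3}]$, using zero if there are none. Truncate the result to $[-L,L]$ and call it $\widehat m$. Conditionally on the first sample, on the event just described,
$$
E\{\widehat m-m(s)\}^2=O(n^{-2/3}\ln n).
$$
Since $\kappa>1/3$, it follows that
$$
E\int_{s-w_n}^{s+w_n}(\widehat m-m)^2\,dz=o(1/n). \tag{A.18}
$$

Finally, subtract $\widehat m$ from the responses of the third sample in $\mathcal J$. Apply to these residuals a minimax rule of the reduced experiment for the class $\mathcal J$, either direct or indirect. Denote its output by $\widehat\chi$. It takes values in $[0,1]$ and agrees with $I[z<s]$ outside $\mathcal J$. Put $\widehat f=\widehat m+d\widehat\chi$.

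Shifting a density of bounded variation by $a$ changes it by $O(|a|)$ in total variation. Given the first two samples, the residual data are therefore within $O\{nl(|\widehat m-m(s)|+l)\}$ in total variation of data from the reduced experiment. The loss of $d\widehat\chi$ is at most $4ld^2$. Its risk thus exceeds the risk in the reduced experiment by at most
$$
O\{nl^2n^{-1/3}(\ln n)^{1/2}\}=o(1/n).
$$

Lemma A.2, (A.18) and the triangle inequality now give
$$
n\sup_f{\rm MISE}_s\le d^2c+o(1),
$$
with $c=c_{\rm dir}$ or $c=c_{\rm ind}$ according to the rule used. In the indirect case $\widehat\chi$ is an indicator, so (A.18) and Markov's inequality show that $\widehat f$ is sharp. □
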